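# The optimal accuracy of dating structural breaks in functional data with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best possible accuracy for dating a mean break in functional data is determined when neither the break function nor the error covariance operator is known. The optimal probability of missing the break by $m$ or more observations is shown to be $\exp(-mJ)$, up to constants and a remainder that is exponentially small in the sample size. Here $J$ is an explicit functional of the break, the covariance and the sample size. The bounds hold in finite samples and require no eigenvalue gaps. The upper bound is attained by one data-driven, fully functional estimator, also under weak dependence. The lower bound covers every break function and every covariance operator of infinite rank. The results yield the threshold for dating a break without error and the optimal error exponent beyond that threshold. They also show that the standard break date estimators can lose polynomial factors.

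**Keywords:** Change-point analysis; Exact recovery; Functional time series; Minimax lower bounds; Ridge regularization; Structural breaks

**MSC 2020:** Primary: 62R10, 62C20; Secondary: 62M10

## 1 Introduction

The subject of this paper is the precision with which a break in the mean of a sequence of curves can be dated. Aue et al. (2009) estimated the date from a fixed number of functional principal component scores. Aue, Rice and Sönmez (2018) dispensed with dimension reduction and maximized the norm of the functional CUSUM process. For a break $\delta$ shrinking in a fixed direction, both estimators typically err by an amount of order $\|\delta\|^{-2}$. The latter authors also noticed that dating becomes easier when $\delta$ lies in directions of low error variance. This raises the question of how much of that advantage any method can realize when the directions have to be learned from the same data.

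Optimality theory for break dating has concentrated on scalar or white noise; see Korostelev and Lepski (2008), Fischer and Picard (2020), Verzelen et al. (2023) and the recent preprint [16]. Wang and Shao (2023) allowed a general covariance in high dimensions but did not use it for weighting.

Closest to this paper are the covariance-weighted procedures of Kirch et al. (2026), Li and Xu (2026) and Zhao and Feng (2026). The last of these proves localization results for functional time series, with ridge parameters bounded away from zero. In classification, Delaigle and Hall (2012) discovered that the error can tend to zero when the mean difference lies outside the range of the square root of the covariance operator. Matching upper and lower bounds for dating under an arbitrary unknown covariance do not appear to be available.

Such bounds are established here, for all error sizes and at all confidence levels down to exponentially small ones. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the covariance, a sample of size $n$ resolves it down to about the level
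$$\tau_n=\Big(\frac1n\sum_{j>n}\lambda_j^2\Big)^{1/2}. \tag{1.1}$$
Mixtures of ridge weights above this level are optimal, and no estimator can exploit the spectrum below it any further.

Several tools are borrowed. The analysis of the ridge operator splits the spectrum as in Tsigler and Bartlett (2023), and its bias correction is related to their negative regularization and to Yata and Aoshima (2012). The lower bound uses the classical reduction by invariance and random sign priors (Ingster and Suslina, 2003). Its main additional device is a random perturbation of the inner product, which covers the Gram matrix of the curves with Gaussian noise.

Section 2 states the results, Section 3 constructs the estimator and Section 4 concludes. Proofs are in Section A and auxiliary results in Section B.

## 2 Main results

The observations take values in $H=L^2[0,1]$ and satisfy
$$X_i=\mu+\delta\,\mathbb 1\{i>k^*\}+\varepsilon_i,\qquad 1\le i\le n, \tag{2.1}$$
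where $n/4\le k^*\le 3n/4$. Another fixed trimming would only change constants. The errors have a common covariance operator $C$ of infinite rank, with positive eigenvalues $\lambda_j$ and eigenfunctions $\phi_j$. Write $\delta_j=\langle\delta,\phi_j\rangle$. The break may also have a component in the kernel of $C$. The Euclidean and $\ell^2$ norms are denoted by $|\cdot|$ and the Hilbert–Schmidt norm by $\|\cdot\|_F$. Positive constants $c$ and $K$ may change between occurrences.

**Assumption 2.1.** *There is $\kappa\ge1$ such that*

*(a) $\varepsilon_i=\sum_a\xi_a\psi_{i,a}$ with deterministic $\psi_{i,a}\in H$ and independent standardized variables $\xi_a$ satisfying $E\exp(\xi_a^2/\kappa)\le2$;*

*(b) $\mathrm{Var}(\sum_i\langle v_i,\varepsilon_i\rangle)\le\kappa\sum_i\langle Cv_i,v_i\rangle$ for all $v_1,\dots,v_n\in H$;*

*(c) either the $\varepsilon_i$ are independent, or they are $\beta$-mixing with $\beta(\ell)\le\kappa e^{-\ell/\kappa}$ and $\sum_{j>N}\lambda_j\le\kappa N\tau_N$ for all $N$.*

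Independent Gaussian errors qualify for every $C$. Under polynomial or exponential eigenvalue decay, so do geometrically $\beta$-mixing Gaussian sequences, and finite moving averages of innovations with independent sub-Gaussian scores.

### 2.1 The dating information

For $\rho>0$ define
$$A(\rho)=\langle\delta,(C+\rho)^{-1}\delta\rangle,\qquad B(\rho)=\langle\delta,C(C+\rho)^{-2}\delta\rangle,\qquad h_\rho=\Big(\frac{\lambda_j}{\lambda_j+\rho}\Big)_{j\ge1}.$$
Thus $A(\rho)$ and $B(\rho)$ are the jump and the variance of the data projected on $(C+\rho)^{-1}\delta$. For a measure $\nu$ on $[\tau_N,\infty)$ of mass at most one, put $h_\nu=\int h_\rho\,\nu(d\rho)$ and
$$\Phi_N(\nu)=2\int A\,d\nu-\frac1N|h_\nu|^2 .$$
The second term is the price of estimating $\delta$. The *dating information* is
$$J_N=J_N(\delta,C)=\max\{L_N,M_N\},\qquad L_N=\frac{A(\tau_N)^2}{1+B(\tau_N)},\qquad M_N=\sup_\nu\Phi_N(\nu). \tag{2.2}$$
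The functions $A$ and $B$ are nonincreasing, and for $s\ge1$,
$$B\le A,\quad A(s\rho)\ge \frac{A(\rho)}s,\quad B(s\rho)\ge \frac{B(\rho)}{s^2},\quad |h_{\tau_N}|^2\le2N,\quad M_N\le2A(\tau_N). \tag{2.3}$$
In particular, $J_N\le4L_N$ whenever $A(\tau_N)\ge1$.

### 2.2 Matching bounds for the dating error

The estimator $\hat k$ of Section 3 depends on the data alone.

**Theorem 2.1.** *Let Assumption 2.1 hold. There are $c_0,c,K>0$, depending only on $\kappa$, such that the following is true. If $1\le N\le c_0n$,*
$$nJ_N\ge K\log^2n\qquad\text{and}\qquad\tau_N\ge2^{-n^2}\operatorname{tr}C, \tag{2.4}$$
*then for all integers $m\ge1$,*
$$P(|\hat k-k^*|\ge m)\le Ke^{-cmJ_N}+Ke^{-cn}.$$

The first condition in (2.4) excludes only cases in which the error scale $1/J_N$ is within a logarithmic factor of $n$. The second reflects the finite grid used by the estimator.

Call $(T\delta,TCT^*)$ a *distortion* of $(\delta,C)$ if $\|T\|\le2$ and $\|T^{-1}\|\le2$. It describes the curves $TX_i$. Someone who knows $T$ faces exactly the original problem.

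**Theorem 2.2.** *There are absolute constants $K_0,c,K>0$ such that the following is true. Let $(\delta,C)$ be arbitrary, $N\ge K_0n$ and $1\le m\le n/5$. Let $\check k$ be any estimator, possibly designed with knowledge of $(\delta,C)$. Then there is a model (2.1) with independent Gaussian errors, break $\delta'$ and covariance $C'$ in which*
$$P(|\check k-k^*|\ge m)\ge ce^{-KmJ_N(\delta,C)}-Ke^{-cn}, \tag{2.5}$$
*and whose characteristics, marked by primes, satisfy*
$$\tfrac14\lambda_j\le\lambda_j'\le4\lambda_j\ \ (j\ge1),\qquad A'(\rho)\ge\tfrac1{16}A(\rho)\ \ (\rho>0),\qquad J_N'\ge cJ_N. \tag{2.6}$$
*Moreover, $(\delta',C')$ can be taken to be a distortion of $(\delta,C)$ in each of the following cases:*

*(a) $A(\tau_N)\ge1$;*

*(b) $j^\alpha\lambda_j$ has a finite positive limit for some $\alpha>1$. Here $K$ may depend on $(\lambda_j)$, but not on $\delta$.*

The two theorems match up to constant factors, including one in the sample size. The optimal dating error is therefore of order $1/J$.

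By (2.6), the unfavorable model has essentially the same eigenvalues. Up to a constant, its break is at least as pronounced at every level $\rho$, including levels far below $\tau_N$. Cases (a) and (b) give optimality for each individual break function.

If $\delta$ is orthogonal to the errors, the limit law of Aue, Rice and Sönmez (2018) degenerates. Formula (2.2) gives the finite-sample counterpart: then $B=0$ and $L_N=\|\delta\|^4/\tau_N^2$.

### 2.3 Exact dating

**Corollary 2.1.** *Let Assumption 2.1 hold with fixed $\kappa$. In (a) and (b), $\delta$ and $C$ may depend on $n$.*

*(a) If $A(\tau_N)\to\infty$ for some $N=N_n\le c_0n$ with $\tau_N\ge2^{-n^2}\operatorname{tr}C$, then $P(\hat k=k^*)\to1$.*

*(b) If $A(\tau_{\lceil K_0n\rceil})$ is bounded and the errors are independent and Gaussian, no estimator recovers $k^*$ with probability tending to one uniformly over $\mu$, $k^*$ and the distortions of $(\delta,C)$.*

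*(c) For fixed $(\delta,C)$ with $\delta\notin\operatorname{range}(C^{1/2})$, $P(\hat k=k^*)\to1$.*

Part (c) is the dating analog of the phenomenon found by Delaigle and Hall (2012). Theorems 2.1 and 2.2 determine its optimal speed.

### 2.4 Comparison with existing estimators

**Corollary 2.2.** *Let the eigenvalues be as in Theorem 2.2(b), and let $\delta=\sum_j\delta_j\phi_j$ with $s_j=\delta_j^2/\lambda_j\asymp a^2j^{b-1}$ for some $b<\alpha$. Then, uniformly in $a>0$,*
$$J_N\asymp\sum_{j\le N}\min\{s_j,Ns_j^2\}.$$

For $1/n\le a^2\le\min\{1,n^{-b}\}$, this gives the following orders. The last row needs no lower bound on $a$.

| Roughness of the break | Optimal dating error $1/J_n$ |
|---|---|
| $b<0$ | $a^{-2}$ |
| $0<b<1/2$ | $a^{-2}(na^2)^{-b/(1-b)}$ |
| $b=1/2$ | $[na^4\log(2+1/(na^4))]^{-1}$ |
| $1/2<b<\alpha$ | $a^{-4}n^{-2b}$ |

If $a\to0$ and $na^2\to\infty$, the fully functional CUSUM estimator has error of order $a^{-2}$ in every row (Aue, Rice and Sönmez, 2018, Theorem 2.4). It is thus rate optimal in the first row only. For $b>0$, exact dating is possible as soon as $a^2n^b\to\infty$. For example, if $b=3/4$ and $a^2=n^{-2/3}$, the CUSUM estimator is off by about $n^{2/3}$ observations, whereas $\hat k=k^*$ with probability tending to one.

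For a fixed break with $0<b<1$, the optimal probability of any dating error is $\exp\{-\Theta(n^b)\}$.

## 3 Implementation details

Let $p=\lfloor n/48\rfloor$. Choose six "early" stretches of length $p$ in the first quarter of the sample and two "late" stretches in the last quarter. Keep them at distance at least $p$ from each other and from the middle half. Each stretch is used in only one of the following steps.

**Step 1.** Subtract two early stretches term by term and divide by $\sqrt2$, obtaining curves $z_1,\dots,z_p$. Define $Z\colon H\to\mathbb R^p$ by $Zv=(\langle z_i,v\rangle)_i$. Let $g$ be the smallest eigenvalue of $G=ZZ^*$, and set
$$\hat R_\rho=\rho^{-1}\big[\mathrm{Id}-Z^*(G-g+p\rho)^{-1}Z\big].$$
Without $g$, this is the ridge inverse of the sample covariance. Subtracting $g$ removes the bias accumulated from the many small eigenvalues.

**Step 2.** Let $\tilde\delta$ be the mean of a late stretch minus that of an early stretch. Let $\mathcal W$ consist of all linear combinations of at most $\lceil\log_2n\rceil$ of the curves
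$$\hat R_\rho\tilde\delta,\qquad\rho\in\{2^{-\ell}\operatorname{tr}G\colon0\le\ell\le2n^2\}.$$

**Step 3.** From the means of another late and another early stretch, form their difference $\hat\delta$ and their midpoint $\hat\mu$. Form $Z'$ from the remaining two stretches as in Step 1. Let $\hat w$ maximize $\langle w,\hat\delta\rangle/|Z'w|$ over $\mathcal W$, where $x/0=\pm\infty$ according to the sign of $x$ and $0/0=0$.

**Step 4.** Let $\hat k$ be the smallest minimizer over $n/4\le k\le3n/4$ of $\sum_{n/4<i\le k}\langle\hat w,X_i-\hat\mu\rangle$.

## 4 Conclusions

The functional (2.2) governs the dating rate, the threshold for exact dating and the error exponent. The constants have not been optimized, and the estimator is designed for transparent analysis rather than speed. Assumption 2.1 is stronger than the moment conditions of Aue, Rice and Sönmez (2018), since exponential bounds are sought. Under dependence, optimality holds over a class containing independent Gaussian errors. Whether particular dynamics permit further gains is not settled here.

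## A Proofs

Throughout, $\tau=\tau_N$. It may be assumed that $n$ is large, since otherwise the bounds hold by enlarging $K$.

### A.1 Proof of Theorem 2.1

By Assumption 2.1(c), the joint law of the eight stretches and the middle half is within total variation $Ke^{-cn}$ of the product of their laws. They are therefore treated as independent.

**Lemma A.1.** *If $c_0$ is small enough, then with probability at least $1-Ke^{-cn}$, for all measures $\nu$ on $[\tau,\infty)$ of mass at most one, $\hat R=\int\hat R_\rho\,\nu(d\rho)$ satisfies*
$$\langle\delta,\hat R\delta\rangle\ge\frac18\int A\,d\nu,\qquad\|C^{1/2}\hat R\delta\|\le K\int\sqrt B\,d\nu,$$
$$\|C^{1/2}\hat RC^{1/2}\|\le K,\qquad\|C^{1/2}\hat RC^{1/2}\|_F\le K|h_\nu|.$$

*Proof.* Let $q=\lfloor c_1p\rfloor$ for a small $c_1$. Let $P_1$ project on $\phi_1,\dots,\phi_q$ and $P_2=\mathrm{Id}-P_1$. For $i=1,2$, write $C_i=CP_i$ and $Z_i=ZP_i$. By (1.1),
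$$\operatorname{tr}C_2^2\le N\tau^2,\qquad\|C_2\|^2\le\frac{N\tau^2}{q-N}.$$
Hence $\|C_2\|\le\eta\tau$ and $\operatorname{tr}C_2^2\le\eta^2p\tau^2$, where $\eta\le1/16$ can be made arbitrarily small through $c_0$. With probability at least $1-Ke^{-cn}$,
$$\tfrac p2C_1\preceq Z_1^*Z_1\preceq2pC_1,\qquad|Z_2\delta|^2\le2p\langle C_2\delta,\delta\rangle,\qquad\|Z_2C_2^{1/2}\|_F^2\le2p\operatorname{tr}C_2^2, \tag{A.1}$$
$$\lambda_{\max}(Z_2Z_2^*)-\lambda_{\min}(Z_2Z_2^*)\le p\tau/2,\qquad\|Z_2C_2^{1/2}\|^2\le p\tau^2. \tag{A.2}$$
Indeed, (A.1) follows from (B.1) with $x=cp$, using a net in the $q$ whitened coordinates for the first claim.

For (A.2), apply (B.1) with $x=Kp$ on a net of unit vectors $v\in\mathbb R^p$. The form $\|Z_2^*v\|^2$ deviates from its mean by at most $K\eta p\tau$. Under independence, the mean is $\operatorname{tr}C_2$ for every $v$. Otherwise it is at most $\kappa\operatorname{tr}C_2\le\kappa^2N\tau$, a small multiple of $p\tau$. Likewise, the mean and the deviation of $\|C_2^{1/2}Z_2^*v\|^2$ are at most $K\eta^2p\tau^2$.

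Now fix $\rho\ge\tau$. Since $Z_1Z_1^*$ is singular, $g$ lies between the extreme eigenvalues of $Z_2Z_2^*$. Therefore $D=Z_2Z_2^*-g+p\rho$ has its spectrum in $[p\rho/2,3p\rho/2]$. On the range of $P_1$, put $\Sigma=\rho Z_1^*D^{-1}Z_1$ and $S=(\Sigma+\rho)^{-1}$. Then
$$\tfrac13C_1\preceq\Sigma\preceq4C_1,\qquad\tfrac14(C_1+\rho)^{-1}\preceq S\preceq3(C_1+\rho)^{-1}. \tag{A.3}$$
With $F=Z_1^*D^{-1}Z_2$, the Woodbury formula for $(Z_1Z_1^*+D)^{-1}$ gives
$$\hat R_\rho=(P_1-F)^*S(P_1-F)+\rho^{-1}(P_2-Z_2^*D^{-1}Z_2). \tag{A.4}$$
Positivity of that inverse also gives $F^*SF\preceq\rho^{-1}Z_2^*D^{-1}Z_2$.

By (A.1), $u=\rho^{-1}\langle Z_2\delta,D^{-1}Z_2\delta\rangle\le4\eta\|P_2\delta\|^2/\rho$. Consequently,
$$\langle\delta,\hat R_\rho\delta\rangle\ge\tfrac12\langle P_1\delta,SP_1\delta\rangle+\|P_2\delta\|^2/\rho-2u\ge A(\rho)/8.$$

Next, $S=(C_1+\rho)^{-1}+S(C_1-\Sigma)(C_1+\rho)^{-1}$ and (A.3) imply $\|C_1^{1/2}SP_1\delta\|\le10\sqrt{B(\rho)}$. Write $F=C_1^{1/2}F_0$. Since $\|C_1^{-1/2}Z_1^*D^{-1}\|\le K/(\sqrt p\,\rho)$ and $\langle C_2\delta,\delta\rangle\le4\rho^2B(\rho)$, (A.1) and (A.2) yield
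$$\|F_0\delta\|\le K\sqrt{B(\rho)},\qquad\|F_0C_2^{1/2}\|\le K,\qquad\|F_0C_2^{1/2}\|_F\le K\|C_2\|_F/\rho.$$
The same three bounds hold with $\rho^{-1}C_2^{1/2}(P_2-Z_2^*D^{-1}Z_2)$ in place of $F_0$. Substitution in (A.4) gives $\|C^{1/2}\hat R_\rho\delta\|\le K\sqrt{B(\rho)}$ and
$$C^{1/2}\hat R_\rho C^{1/2}=C_1^{1/2}SC_1^{1/2}+Q_\rho,\qquad\|Q_\rho\|\le K,\quad\|Q_\rho\|_F\le K\|C_2\|_F/\rho.$$

Finally, integrate with respect to $\nu$. By (A.3), the integral of the first summand lies between $0$ and $3\operatorname{diag}(h_\nu)$. Moreover, $\|C_2\|_F\int\rho^{-1}d\nu\le2|h_\nu|$ because $\|C_2\|\le\tau$. $\square$

**Lemma A.2.** *Suppose a geometric grid of ratio two covers $[\tau,\operatorname{tr}C]$. Then $\Phi_N(\nu)\ge cM_N$ for some admissible $\nu$ carried by at most $\lceil\log_2n\rceil$ grid points.*

*Proof.* Write $R_\nu=\int(C+\rho)^{-1}d\nu$. If $s^{-1}R_\nu\preceq R_{\nu'}\preceq sR_\nu$, then $\Phi_N(s^{-3}\nu')\ge s^{-4}\Phi_N(\nu)$. Start with a nearly optimal $\nu$, and let $\rho_1=\max\{\lambda_1,\tau\}$. Mass at $\rho>\rho_1$ may be moved to $\rho_1$ and multiplied by $\rho_1/\rho$, which changes $R_\nu$ by a factor of at most two. If $\rho_1=\tau$, one atom remains.

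Otherwise, $1/4\le|h_\rho|^2\le2N$ on $[\tau,\rho_1]$. Divide this interval into the sets on which $2^\ell\le|h_\rho|^2<2^{\ell+1}$. There are at most $\log_2n$ of them for small $c_0$. Move the mass $\nu_\ell$ of each set to one point, drawn independently from $\nu$ conditioned on that set. The resulting measure $\nu'$ satisfies $E\int A\,d\nu'=\int A\,d\nu$.

As $h_\rho$ is nonnegative and decreases coordinatewise, $|h_\nu|^2\ge\sum_\ell\nu_\ell^22^\ell$. Hence
$$E|h_{\nu'}|^2\le|h_\nu|^2+\sum_\ell\nu_\ell^22^{\ell+1}\le3|h_\nu|^2,$$
so that $E\Phi_N(\nu'/3)\ge\Phi_N(\nu)/3$. Choose a realization attaining this bound and round its atoms up to the grid. $\square$

*Proof of Theorem 2.1.* Write $J=J_N$ and $\|w\|_C=\|C^{1/2}w\|$. Let $x=c_2n\min\{J,1\}$ with $c_2$ small. By (B.1), $\operatorname{tr}G$ is within a factor two of $p\operatorname{tr}C$ with probability at least $1-Ke^{-cn}$. By (2.4), the grid then covers $[\tau,\operatorname{tr}C]$.

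Condition on $Z$ in this event and that of Lemma A.1. For $w=\hat R\tilde\delta$, the sub-Gaussian bound and (B.1), applied to $\tilde\delta-\delta$, give with probability at least $1-Ke^{-x}$,
$$\langle w,\delta\rangle\ge\frac{\bar A}8-K\sqrt{\frac{\bar Bx}n},\qquad\|w\|_C^2\le K\Big(\bar B+\frac{|h_\nu|^2+x}n\Big), \tag{A.5}$$
where $\bar A=\int A\,d\nu$ and $\bar B=(\int\sqrt B\,d\nu)^2\le\bar A$.

If $J=L_N$, take a unit mass at a grid point in $[\tau,2\tau]$. By (2.3), the two bounds become $cA(\tau)$ and $K(1+B(\tau))$. If $J=M_N$, take $\nu$ from Lemma A.2. Then $\bar A\ge cJ$ and $|h_\nu|^2\le2N\bar A$, so the bounds become $c\bar A$ and $K\bar A$. In both cases, $\mathcal W$ contains a $w$ with $\langle w,\delta\rangle/\|w\|_C\ge c_3\sqrt J$.

The set $\mathcal W$ is a union of at most $\exp(K\log^2n)$ subspaces of dimension at most $\lceil\log_2n\rceil$. It is independent of the data used in Step 3. A net in each subspace and (2.4) therefore give, outside an event of probability $Ke^{-cx}$, for all $w\in\mathcal W$,
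$$\tfrac p2\|w\|_C^2\le|Z'w|^2\le2p\|w\|_C^2,\qquad|\langle w,\bar\varepsilon\rangle|\le\tfrac1{16}c_3\sqrt J\,\|w\|_C.$$
Here $\bar\varepsilon$ is the error mean of either stretch defining $\hat\delta$. It follows from the definition of $\hat w$ that
$$\Delta=\langle\hat w,\delta\rangle\ge\tfrac14c_3\sqrt J\,\|\hat w\|_C,\qquad|\langle\hat w,\hat\mu-\mu-\delta/2\rangle|\le\Delta/4,$$
and that $\Delta>0$.

Given the eight stretches, the summands in Step 4 thus have mean at most $-\Delta/4$ up to $k^*$ and at least $\Delta/4$ afterwards. An error of $m$ or more requires, for some $j\ge m$, that the sum of the $j$ terms $\langle\hat w,\varepsilon_i\rangle$ on one side of $k^*$ has modulus at least $j\Delta/4$. Apply (B.2) on the ranges $2^\ell m\le j<2^{\ell+1}m$. This bounds the probability by
$$\min\Big\{1,K\sum_{\ell\ge0}e^{-c2^\ell mJ}\Big\}\le Ke^{-cmJ}.$$
Since $e^{-cx}\le e^{-cc_2mJ}+e^{-cc_2n}$ for $m\le n$, the proof is complete. $\square$

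### A.2 Proof of Theorem 2.2

For $\rho$ an integer power of two, the *shell* $\rho$ is the span of the $\phi_j$ with $\rho/2<\lambda_j\le\rho$. Let $d_\rho$ be its dimension and $S_\rho$ the sum of $\delta_j^2/\lambda_j$ over it. Nonzero shells with $\rho>\tau$ are called *leading*. Put
$$I_N=L_N+\sum_{\rho\text{ leading}}\min\{S_\rho,NS_\rho^2/d_\rho\}.$$

**Proposition A.1.** *Inequality (2.5), with $I_N$ in place of $J_N$, holds at some distortion of $(\delta,C)$. If $A(\tau)\ge1$, it holds with $L_N$ in place of $J_N$, at a distortion that preserves $A(\tau)$ and $B(\tau)$.*

Take $\mu=-\delta/2$ before distortion, and consider the two dates $\lfloor n/2\rfloor\mp m$. One orthogonal transformation of the time index reduces the two hypotheses to independent Gaussian curves, again denoted $X_i$, with covariance $C$ and means
$$r\delta,\ 0,\ \dots,\ 0,\ \pm s\delta,\qquad r^2=(n-2m)/4,\quad s^2=m/2. \tag{A.6}$$
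A dating error below $m$ identifies the sign. By (B.3), it suffices to find a prior on $T$ under which the two laws of $(TX_i)$ have large Hellinger affinity, up to total variation $Ke^{-cn}$.

A *GOE matrix* is symmetric with independent centered Gaussian entries, of variance one above the diagonal and two on it. Let $\Gamma$ be an independent $n\times n$ GOE matrix, and set $\sigma^2=10^4n\tau^2$.

**Lemma A.3.** *Let $H_0\subset V$ be finite-dimensional subspaces. Suppose the eigenvalues $\tilde\lambda_j$ of the compression of $C$ to $H_0$ satisfy $\sum_{j>16n}\tilde\lambda_j^2\ge N\tau^2/2$. If $K_0$ is large, there is a random operator $T=UM^{1/2}$, with $U$ unitary, $\|M-\mathrm{Id}\|\le1/2$ and $M=\mathrm{Id}$ on $H_0^\perp$, such that $(TX_i)$ can be simulated, up to total variation $Ke^{-cn}$, from*
$$\text{the projections of the }X_i\text{ on }H_0\text{ and }V^\perp,\quad\text{and}\quad(\langle X_i,X_j\rangle)_{i,j}+\sigma\Gamma. \tag{A.7}$$
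*Neither the prior nor the simulation depends on the means in (A.6).*

*Proof.* Divide the ordered eigenvectors of the compression into consecutive blocks of sizes $b_\ell=2^\ell\,16n$, $\ell\ge0$. For a complete block, let $t_\ell$ be its smallest eigenvalue. The squared eigenvalues of the next block sum to at most $2b_\ell t_\ell^2$. Hence $\sum b_\ell t_\ell^2\ge N\tau^2/4$, the sum being over complete blocks.

Put an independent GOE matrix $W_\ell$ on each complete block, and set
$$M=\mathrm{Id}+\sum_\ell\frac{W_\ell}{6\sqrt{b_\ell}}.$$
By Lemma B.1(b), $\|M-\mathrm{Id}\|\le1/2$ with probability at least $1-Ke^{-cn}$. The prior is conditioned on this event, which costs $Ke^{-cn}$ in total variation. Let $U$ be Haar distributed on $V$ and equal to the identity on $V^\perp$. By invariance, $(TX_i)$ can be simulated from the projections on $V^\perp$ and the matrix
$$(\langle X_i,MX_j\rangle)=(\langle X_i,X_j\rangle)+\sum_\ell\frac{Y_\ell W_\ell Y_\ell^\top}{6\sqrt{b_\ell}}, \tag{A.8}$$
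where $Y_\ell$ is the $n\times b_\ell$ matrix of coordinates in block $\ell$.

Discarding the direction of the mean within a block can only decrease $Y_\ell Y_\ell^\top$. Lemma B.1(b) then shows that $Y_\ell Y_\ell^\top\succeq b_\ell t_\ell/4$ for all $\ell$, with probability at least $1-Ke^{-cn}$.

Given such data, the last sum in (A.8), with the $W_\ell$ unconditioned, is centered Gaussian. Its inner product with a symmetric matrix $\Theta$ has variance
$$\sum_\ell\frac{2\|Y_\ell^\top\Theta Y_\ell\|_F^2}{36b_\ell}\ge2\|\Theta\|_F^2\sum_\ell\frac{b_\ell t_\ell^2}{576}\ge2\sigma^2\|\Theta\|_F^2.$$
It is thus distributed as $\sigma\Gamma$ plus an independent Gaussian matrix whose covariance is determined by the $Y_\ell$. These are available in (A.7). $\square$

#### A.2.1 Proof of Proposition A.1 when $A(\tau)\ge1$

Write $A=A(\tau)$ and $B=B(\tau)$, and define
$$u=(C+\tau)^{-1}\delta,\qquad\gamma=\frac A{1+B},\qquad w=u+\gamma\tau(C+\tau)^{-1}u,\qquad f=\delta-Cw.$$
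Then $f=\tau u-\gamma\tau C(C+\tau)^{-1}u$, so that
$$\langle\delta,f\rangle=\tau\gamma,\qquad\langle Cw,w\rangle\le(1+\gamma)^2B,\qquad\langle Cf,f\rangle\le\tau^2(1+\gamma)^2B. \tag{A.9}$$

By interlacing, the compression of $C$ to $\{u,f\}^\perp$ has $j$th eigenvalue at least $\lambda_{j+2}$. Lemma A.3 therefore applies with some $H_0\perp\{u,f\}$ and $V=H_0+\mathbb Rf$. Since $Mu=u$,
$$T^*(TCT^*+\tau)^{-1}T\delta=(C+\tau M^{-1})^{-1}\delta=u.$$
Thus the distortion preserves $A$ and $B$.

Let $P_\pm$ be the laws of (A.7). Under the sign $\pm$, replace $\varepsilon_n$ by $\varepsilon_n\mp sCw$. The last curve becomes $\varepsilon_n\pm sf$, whose projections on $H_0$ and $V^\perp$ do not depend on the sign. Also replace $\Gamma$ by $\Gamma\mp\Delta/\sigma$, where the only nonzero entries of $\Delta$ are
$$\Delta_{in}=\Delta_{ni}=s\langle X_i,f\rangle\quad(i<n),\qquad\Delta_{nn}=2s\langle\varepsilon_n,f\rangle.$$
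After both replacements, (A.7) is the same for the two signs. Call its law $Q$. Data processing, the chain rule for relative entropy and (A.9) give
$$\mathrm{KL}(Q\|P_\pm)\le\frac{s^2}2\langle Cw,w\rangle+\frac{E\|\Delta\|_F^2}{4\sigma^2}\le Km\{B+\gamma^2(1+B)\}\le KmL_N.$$
The last step uses $B(1+B)\le2A^2$. The claim follows from (B.3). $\square$

#### A.2.2 Proof of Proposition A.1 when $A(\tau)<1$

First rescale each $\phi_j$ by a factor in $[1,\sqrt2)$ so that the covariance equals $\rho\,\mathrm{Id}$ on shell $\rho$. This preserves $S_\rho$. The composition of this map, the rotations below and the operator of Lemma A.3 is a distortion.

*Leading shells.* If $nS_\rho\ge d_\rho$, the coordinates in shell $\rho$ have affinity $\exp(-s^2S_\rho/2)$.

Otherwise, rotate the shell at random so that the standardized coordinates of $\delta$ are independent signs times $\theta=(S_\rho/d_\rho)^{1/2}$. For one coordinate, let $y_1,y_n$ be its standardized values in the first and last curves. Relative to their average, the two laws have densities
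$$1\pm\tanh(r\theta y_1)\tanh(s\theta y_n).$$
Under the average law, $y_1$ and $y_n$ are independent, with second moments $1+r^2\theta^2$ and $1+s^2\theta^2$. Since $\sqrt{1-z^2}\ge1-z^2$ and $n\theta^2<1$, the affinity is at least $1-2r^2s^2\theta^4\ge\exp(-4r^2s^2\theta^4)$. All leading coordinates together thus have affinity at least
$$\exp\Big(-m\sum_{\rho\text{ leading}}\min\{S_\rho,nS_\rho^2/d_\rho\}\Big). \tag{A.10}$$

*Reduction of the remaining shells.* In each nonleading shell, and in the kernel, call the direction of the component of $\delta$ *hidden*, if that component is nonzero. Complete these directions to an eigenbasis. The squared hidden eigenvalues sum to at most $4\tau^2/3$. Hence finitely many nonhidden eigenvectors span a space $H_0$ as required in Lemma A.3.

Let $V$ be spanned by all shells above a small cutoff, the kernel component of $\delta$, and the entire component of $\delta$ in the shells below the cutoff. Enlarge (A.7) by revealing all nonhidden coordinates above the cutoff and all noise below it. The latter determines the projections on $V^\perp$.

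The contribution of the shells below the cutoff to the Gram matrix tends to zero in mean as the cutoff decreases. Because of the term $\sigma\Gamma$, it can be deleted at an arbitrarily small cost in total variation. What remains is the product of three experiments:

- the leading coordinates;
- noise whose law does not depend on the sign;
- the Gram matrix of finitely many hidden coordinates, plus $\sigma\Gamma$.

In view of (A.10), it suffices to bound the affinity of the third from below by $c\exp(-KmA(\tau)^2)$, uniformly in the cutoff.

*Hidden coordinates.* Rescale so that $\tau=1$. The hidden covariance $\Lambda$ satisfies $\|\Lambda\|\le1$ and $\operatorname{tr}\Lambda\le2$. The hidden break vector $d$ satisfies $a:=|d|^2\le4A(\tau)\le4$. The first and last rows of the data matrix are
$$y=rd+\Lambda^{1/2}\xi_1,\qquad x_\pm=\pm sd+\Lambda^{1/2}\xi_n.$$
The other rows form $\Xi\Lambda^{1/2}$, where $\xi_1,\xi_n,\Xi$ are standard Gaussian.

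Reveal $\xi_1$ and $\xi_n$. Condition on them and on all observed entries outside the last row and column. The law of these variables does not depend on the sign. The entries involving $\Xi$ are
$$G_0=\Xi\Lambda\Xi^\top+\sigma\Gamma_0,\qquad g_1=\Xi\Lambda^{1/2}y+\sigma\zeta_1,$$
where $\Gamma_0$ is GOE and $\zeta_1$ is standard Gaussian. Up to a constant, the conditional log-density of $\Xi$ is
$$-\frac{\|\Xi\|_F^2}2+\frac{\operatorname{tr}(G_0\Xi\Lambda\Xi^\top)}{2\sigma^2}-\frac{\|\Xi\Lambda\Xi^\top\|_F^2}{4\sigma^2}-\frac{|\Xi\Lambda^{1/2}y|^2}{2\sigma^2}+\frac{g_1^\top\Xi\Lambda^{1/2}y}{\sigma^2}. \tag{A.11}$$

Let $\Omega=\{\|G_0\|\le\sigma^2/2,\ |\Lambda\xi_n|^2\le n\}$. Since $\|G_0\|\le\|\Xi\Lambda^{1/2}\|_F^2+\sigma\|\Gamma_0\|$, Lemma B.1 gives $P(\Omega)\ge1/2$. The function $\|\Xi\Lambda\Xi^\top\|_F^2$ is the fourth power of a Schatten norm of $\Xi\Lambda^{1/2}$ and is therefore convex. Hence, on $\Omega$, the Hessian of (A.11) is at most $-\mathrm{Id}/2$.

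Without its last term, (A.11) is even and gives mean zero. Every linear tilt has covariance at most $2\,\mathrm{Id}$, by Lemma B.1(c). Integrating along the tilt shows that the conditional mean $\bar\Xi$ satisfies $\|\bar\Xi\|_F\le2|g_1||y|/\sigma^2$. As $E[|g_1|^2\mid y]\le n(\sigma^2+|y|^2)$, it follows that
$$E[\|\bar\Xi\|_F^2\,\mathbb 1_\Omega]\le K(na+1). \tag{A.12}$$

The last row of the observed matrix consists of three conditionally independent parts. Its first and last entries are Gaussian, and their joint affinity is
$$\exp\Big(-\frac{s^2(y^\top d)^2}{2\sigma^2}-\frac{s^2(d^\top\Lambda^{1/2}\xi_n)^2}{\sigma^2}\Big).$$
The negative of this exponent has mean at most $K(ma^2+1)$.

The other entries, divided by $\sigma$, equal $\Xi v_\pm+\zeta$, where $v_\pm=\Lambda^{1/2}x_\pm/\sigma$ and $\zeta$ is standard Gaussian. On $\Omega$, $|v_\pm|^2\le1/4$. Compare both conditional laws with $Q=\mathcal N(\bar\Xi(v_++v_-)/2,\mathrm{Id})$. By Lemma B.2, the relative entropy of $Q$ with respect to either is at most
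$$\frac{3s^2a\|\bar\Xi\|_F^2}{\sigma^2}+20n|v_\pm|^4.$$
By (A.12) and $m\le n$, its expectation on $\Omega$ is at most
$$K\Big(\frac{ma(na+1)}n+\frac{m^2a^2+1}n\Big)\le K(ma^2+1).$$
Now (B.3) and Jensen's inequality on $\Omega$ bound the affinity of the hidden experiment from below by $ce^{-Kma^2}$. Since $a^2\le32L_N$, the proposition follows. $\square$

#### A.2.3 Completion of the proof

*Proof of Theorem 2.2.* A distortion changes each eigenvalue and each $A(\rho)$ by a factor of at most four. If $A(\tau)\ge1$, Proposition A.1 gives (2.5) and the first two parts of (2.6).

Suppose then that $A(\tau)<1$. Regard $\nu$ as a probability measure on the compact set $[\tau,\infty]$, with $A(\infty)=0$ and $h_\infty=0$. Then $\Phi_N$ attains its maximum at some $\nu^*$. Put $h=h_{\nu^*}$ and $\gamma=\int A\,d\nu^*-|h|^2/N$. Differentiating toward point masses, including the one at infinity, gives
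$$\gamma\ge0,\qquad M_N=2\gamma+\frac{|h|^2}N,\qquad A(\rho)\le\gamma+\frac{\langle h,h_\rho\rangle}N\quad(\rho\ge\tau). \tag{A.13}$$

*Case (b).* Since $\sum_{\rho'\ge\rho}S_{\rho'}\le3A(\rho)$, the leading shells with $A(\rho)\le2\gamma$ contribute at most $6\gamma$ to $I_N$. For the others, (A.13) gives $S_\rho\le6\langle h,h_\rho\rangle/N$. They contribute at most
$$\frac{36}N\sum_{\rho\text{ leading}}\frac{\langle h,h_\rho\rangle^2}{d_\rho}.$$
For nonzero shells, $d_\rho\asymp\rho^{-1/\alpha}$, and $\langle h_\rho,h_{\rho'}\rangle\le\sum_j\lambda_j/(\lambda_j+\rho)\le K\rho^{-1/\alpha}$. So the Gram matrix of the vectors $h_\rho/\sqrt{d_\rho}$ has entries at most $K(\rho'/\rho)^{1/(2\alpha)}$ for $\rho'\le\rho$, and hence bounded row sums. The last display is therefore at most $K|h|^2/N$. Thus $I_N\le KJ_N$, and Proposition A.1 gives (2.5).

*General spectra.* If there is no leading shell, then $I_N=L_N$ and the proposition applies directly. Otherwise $\rho_1=\max\{\lambda_1,\tau\}\le2\lambda_1$. Let $\delta^\flat$ be the component of $\delta$ orthogonal to the leading shells. Define $\delta^\circ$ to have the same kernel component as $\delta$ and
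$$(\delta_j^\circ)^2=(\delta_j^\flat)^2+\frac{\lambda_jh_j}N+3\gamma\lambda_1\mathbb 1\{j=1\},$$
where $h_j$ are the coordinates of $h$. Then $A^\circ\ge A/4$ everywhere:

- For $\tau\le\rho\le\rho_1$, (A.13) gives $A^\circ(\rho)\ge A(\rho)$.
- For $\rho>\rho_1$, $A^\circ(\rho)\ge\rho_1A^\circ(\rho_1)/(2\rho)\ge\|\delta\|^2/(4\rho)\ge A(\rho)/4$.
- For $\rho<\tau$, $A(\rho)\le3A(\tau)+A^\flat(\rho)\le4A^\circ(\rho)$.

By the Cauchy–Schwarz inequality within shells, the sum in $I_N(\delta^\circ,C)$ is at most $K(\gamma+|h|^2/N)\le KM_N$. Also, by (2.3), $M_N\le2$ and
$$A^\circ(\tau)\le A(\tau)+\sqrt{2M_N}+3\gamma.$$
Hence $I_N(\delta^\circ,C)\le KJ_N(\delta,C)$. Proposition A.1, applied to $(\delta^\circ,C)$, gives (2.5) and the first two parts of (2.6).

It remains to show that $J_N'\ge cJ_N$ in all cases. The eigenvalue bounds give $\tau/4\le\tau_N'\le4\tau$ and $h'_{4\rho}\le h_\rho$. Also $A'(4\rho)\ge A(\rho)/64$. Moving the mass of $\nu$ from $\rho$ to $4\rho$ and dividing it by $64$ shows that $M_N'\ge64^{-2}M_N$. If $A(\tau)<1$, then $L_N'\ge cL_N$ follows from $B'\le A'$. If $A(\tau)\ge1$, it follows from (2.3) and the preservation of $A(\tau)$ and $B(\tau)$. $\square$

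### A.3 Proof of Corollaries 2.1 and 2.2

*Proof of Corollary 2.1.* Part (a) is Theorem 2.1 with $m=1$, because $L_N\ge A(\tau)^2/(1+A(\tau))$. Part (b) follows from Proposition A.1, because $I_N\le A(\tau)^2+3A(\tau)$. In (c), $A(\rho)\to\infty$ as $\rho\downarrow0$, so (a) applies with $N\to\infty$ sufficiently slowly. $\square$

*Proof of Corollary 2.2.* Denote the asserted sum by $\Sigma_N$. Here $\tau\asymp\lambda_N$, and the $s_j$ within a shell are comparable. Thus $\Sigma_N\le KI_N$. Moreover, $I_N\le KJ_N$. This was shown above for $A(\tau)<1$, and otherwise it follows from $I_N\le L_N+3A(\tau)\le7L_N$.

Conversely, for $\rho\ge\tau$, the terms $j>N$ of $A(\rho)$ sum to at most a constant times those with $N/2<j\le N$. Therefore
$$M_N\le\sum_{j\le N}\sup_{0\le z\le1}(Ks_jz-z^2/N)\le K\Sigma_N.$$
Finally, $A(\tau)\asymp B(\tau)\asymp\sum_{j\le N}s_j$. Splitting this sum according to whether $s_j\le1/N$ and using the Cauchy–Schwarz inequality gives $A(\tau)\le K(\Sigma_N+\sqrt{\Sigma_N})$. Hence $L_N\asymp\min\{A(\tau),A(\tau)^2\}\le K\Sigma_N$. $\square$

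## B Technical Lemmas

The first lemma collects known results in the form used above.

**Lemma B.1.**

*(a) Let $\varepsilon=(\varepsilon_i)$ satisfy Assumption 2.1(a) and (b). For a bounded positive operator $\Theta$ on $H^n$, put $\tilde\Theta=(\mathrm{Id}\otimes C)^{1/2}\Theta(\mathrm{Id}\otimes C)^{1/2}$. With probability at least $1-2e^{-x}$,*
$$|\langle\varepsilon,\Theta\varepsilon\rangle-E\langle\varepsilon,\Theta\varepsilon\rangle|\le K(\|\tilde\Theta\|_F\sqrt x+\|\tilde\Theta\|x). \tag{B.1}$$
*Linear forms $\sum\langle v_i,\varepsilon_i\rangle$ are sub-Gaussian with variance proxy $K\sum\langle Cv_i,v_i\rangle$. For partial sums $U_j$ of the $\langle w,\varepsilon_i\rangle$, started anywhere and taken in either direction,*
$$P\Big(\max_{j\le\ell}|U_j|\ge x\Big)\le K\exp\Big(-\frac{cx^2}{\ell\langle Cw,w\rangle}\Big). \tag{B.2}$$

*(b) A $d\times d$ GOE matrix has norm at most $3\sqrt d$ with probability at least $1-2e^{-d/4}$. For $d\ge n$, the smallest singular value of an $n\times d$ standard Gaussian matrix is at least $\sqrt d-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$.*

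*(c) If $P$ has a log-density with Hessian at most $-\mathrm{Id}/2$, then its covariance is at most $2\,\mathrm{Id}$, and $\mathrm{KL}(Q\|P)\le E_Q|\nabla\log(dQ/dP)|^2$.*

*(d) Let $\mathfrak a=\int\sqrt{dP_+\,dP_-}$ be the Hellinger affinity, and let $e_\pm$ be the error probabilities of any test between $P_+$ and $P_-$. For every probability measure $Q$,*
$$\max\{e_+,e_-\}\ge\mathfrak a^2/4,\qquad\mathfrak a^2\ge\exp\{-\mathrm{KL}(Q\|P_+)-\mathrm{KL}(Q\|P_-)\}. \tag{B.3}$$

For (a), write $\varepsilon=\Psi\xi$ with $\Psi\Psi^*\preceq\kappa\,\mathrm{Id}\otimes C$ and apply the Hanson–Wright, Hoeffding and Dudley inequalities; see Vershynin (2018). The nets used in Section A.1 are $1/4$-nets of unit spheres. In dimension $d$ they have at most $9^d$ points, and they determine the norms of linear and quadratic forms up to a factor two. Part (b) is in Davidson and Szarek (2001). Part (c) consists of the Brascamp–Lieb and Bakry–Émery inequalities; see Bakry et al. (2014). Part (d) follows from the Cauchy–Schwarz and Jensen inequalities.

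**Lemma B.2.** *Let $\Xi$ be a random matrix with at most $n$ rows whose log-density has Hessian at most $-\mathrm{Id}/2$. Let $y=\Xi v-y_0$, where $v$ and $y_0$ are deterministic and $|v|^2\le1/4$. If $Q$ is standard Gaussian and $P$ is the convolution of $Q$ with the law of $y$, then*
$$\mathrm{KL}(Q\|P)\le3|Ey|^2+20n|v|^4.$$

*Proof.* Let $f=\log(dP/dQ)$ and $t=2|v|^2\le1/2$. The gradient and Hessian of $f$ at $z$ are the posterior mean and covariance of $y$ given the observation $z$. The Gaussian likelihood is log-concave in $\Xi$, so Lemma B.1(c) gives $0\preceq\nabla^2f\preceq t\,\mathrm{Id}$. Hence Lemma B.1(c) also applies to $P$, and $\mathrm{KL}(Q\|P)\le E_Q|\nabla f|^2$.

The map $\nabla f$ is $t$-Lipschitz and $E_P\nabla f=Ey$. For independent $z\sim Q$ and $z'\sim P$, therefore,
$$E_Q|\nabla f|^2\le2|Ey|^2+2t^2E|z-z'|^2\le2|Ey|^2+2t^2(2n+nt+|Ey|^2).$$
This is at most $3|Ey|^2+5nt^2$. $\square$
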